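# The Price of Influence Estimation Without Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

How fast can the prediction of dynamic message passing (DMP) be computed, if any algorithm may be used to obtain it? For the independent cascade model, Lokhov and Saad compute it in time $O(|E|T)$ at horizon $T$, and state a cost of $O(|E|)$ at infinite time. We prove lower bounds that hold even for telling a bounded predicted spread from one of linear size. They apply to directed networks with bounded degree, one seed, and transmission probability $1/2$ on every arc. Under the strong exponential time hypothesis, $|E|T$ is optimal up to subpolynomial factors, even for randomized algorithms. Under its nondeterministic version, deterministic algorithms need time $|E|^{2-o(1)}$ at infinite time. Sampling answers the same question about the *true* influence in linear time. The direction of the arcs is essential for the second bound: on undirected networks of bounded degree, a change of initialization gives linear time.

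## 1 Introduction

Influence estimation asks for the expected number of nodes reached by a cascade from given seeds (Kempe et al., 2003). Lokhov and Saad (2019) replace simulation by a deterministic recursion, DMP, which is exact on trees and gives an upper bound on every graph. Their algorithm DMPest performs $T$ sweeps over the edges, a cost that they compare to one Monte-Carlo run. Their algorithm DMPinf sweeps until convergence, and their Observation 4 assigns it complexity $O(|E|)$. The number of sweeps is not analyzed.

A cascade, however, can be simulated by breadth-first search in time $O(|E|)$ whatever the horizon, because each edge is tried once. One may therefore hope that a better schedule of updates, or an altogether different algorithm, obtains the DMP estimate equally fast.

We show that this is impossible under the usual hypotheses of fine-grained complexity. The running time of DMPest is optimal (Theorem 3). At infinite time, no deterministic algorithm is truly subquadratic (Theorem 4). Both bounds hold for approximation within any factor $o(n)$, where $n$ is the number of nodes. They rest on one reduction, which counts the solutions of a formula in $\nu$ variables by paths in a sparse graph with about $2^{\nu/2}$ nodes. As a complement, we show that the infinite-time obstruction disappears for symmetric transmission probabilities (Theorem 8).

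## 2 Related work

### 2.1 Message passing and branching processes

The infinite-time DMP equations are a seeded form of message passing for percolation (Karrer et al., 2014). Recent work examines the meaning of their solution (Hiraoka, 2026) and compares DMP empirically with other analytical estimators (Požar and Krész, 2026).

These equations also describe survival in a multi-type branching process. Etessami and Yannakakis (2009) proved that *exact* comparison of extinction probabilities is as hard as long-standing problems of numerical computation. Iterative methods for such systems can be exponentially slow (see also Esparza et al., 2010). Nevertheless, Etessami et al. (2012) approximate the solution in polynomial time. We know of no earlier superlinear lower bound for general algorithms at constant accuracy, either for DMP or for extinction probabilities.

Starting from the all-ones vector, as in Theorem 8, is an idea that Koehler (2019) used to obtain convergence rates for the Bethe free energy of Ising ferromagnets. Our proof adapts the counting of branch points by Burton and Keane (1989).

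### 2.2 Fine-grained lower bounds

Kociumaka and Polak (2023) proved that Bellman–Ford is optimal for hop-bounded shortest paths, under hypotheses on weighted problems. Theorem 3 is a statement of the same kind for DMP. Comparing two indices through the lengths of two chains is a device of Potechin and Shallit (2020). Guessing a polynomial and verifying it, as in Theorem 4, follows Williams (2016). His polynomial is computed with multiplication gates, whereas our networks simulate only averaging.

Lemma 2 removes the need for multiplication. The closest reductions we know are those of Lincoln et al. (2018) for short cycles in sparse graphs. They approach the exponent $3/2$ from Max-3-SAT, and the exponent $2$ from weighted or combinatorial clique hypotheses. Our construction uses the convexity idea of Behrend (1946) and Ruzsa and Szemerédi (1978). Vrana and Christandl (2017) use a related argument to enforce consistency in tensor networks.

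## 3 Model and Problem Definition

### 3.1 Model

A network has $n$ nodes. Node $i$ is initially active with probability $p_i(0)$. A newly active node $j$ has one chance, of probability $b_{ji}$, to activate its neighbor $i$. The DMP equations are

$$
\begin{aligned}
\hat p_{j\to i}(t+1)&=1-[1-p_j(0)]\prod_{l\in\partial j\setminus i}[1-b_{lj}\hat p_{l\to j}(t)],\\
\hat p_{i}(t+1)&=1-[1-p_i(0)]\prod_{j\in\partial i}[1-b_{ji}\hat p_{j\to i}(t)],
\end{aligned}\tag{1}
$$

started from $\hat p_{j\to i}(0)=\hat p_j(0)=p_j(0)$. The estimate at horizon $T$ is $\hat\sigma_T=\sum_i\hat p_i(T)$. The iterates increase to the least fixed point, which defines $\hat\sigma_\infty$.

### 3.2 Outbreak problem

Call a directed network *plain* if:

- it has no loops, parallel arcs or antiparallel arcs, and all degrees are at most $33$;
- every arc has transmission probability $1/2$;
- one node, the seed, has $p_i(0)=1$, and all others have $p_i(0)=0$.

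The *outbreak problem* at horizon $T\le\infty$ is to distinguish plain networks with $\hat\sigma_T\le67$ from those with $\hat\sigma_T\ge n/15$. We call these instances *small* and *large*.

### 3.3 Complexity hypotheses

Time is measured on a random-access machine with words of $O(\log n)$ bits. The strong exponential time hypothesis, SETH (Impagliazzo and Paturi, 2001), says that there is no $\delta>0$ such that $k$-SAT on $\nu$ variables is solvable in time $O(2^{(1-\delta)\nu})$ for every $k$. We take it to include randomized algorithms. Its nondeterministic version, NSETH (Carmosino et al., 2016), says the same of nondeterministic algorithms that certify unsatisfiability.

Our reductions accept any *branching program* of polynomial size. This is an acyclic graph whose internal nodes query one variable each and whose sinks accept or reject. Every $k$-CNF has such a program, so the assumptions we need are weaker than SETH and NSETH.

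## 4 Encoding Computations in DMP Equations

### 4.1 DMP equations on plain networks

If $j\to i$ is an arc of a plain network, then $b_{ij}=0$, and hence $\hat p_{j\to i}=\hat p_j$. For every node other than the seed, (1) becomes

$$
\hat p_i(t+1)=1-\prod_{j\to i}\Big[1-\tfrac12\hat p_j(t)\Big].\tag{2}
$$

This is also the iteration of Aggarwal et al. (2011), so our lower bounds apply to their estimator too.

For numbers $a_l\in[0,1]$ with sum $A$, the union bound and the inequality $e^{-A}\le1/(1+A)$ give

$$
\frac{A}{1+A}\le1-\prod_l(1-a_l)\le A.\tag{3}
$$

It is convenient to run (2) on multigraphs, with one factor per arc. A bundle of $2\gamma$ parallel arcs from $j$ to $i$ is a *link of gain* $\gamma$. It contributes $\gamma\hat p_j(t)$ to $A$, so

$$
\frac1{\hat p_i(t+1)}\le1+\frac1{\gamma\,\hat p_j(t)}.\tag{4}
$$

**Lemma 1 (Removing parallel arcs).** *Consider a multigraph with in- and out-degrees at most $16$, whose seed has one outgoing arc and no incoming arc. Let $\Sigma_T$ be the sum of the values (2) over its $n_0$ other nodes. One can build in linear time a plain network with $33n_0+1$ nodes and $\hat\sigma_T=1+33\Sigma_T$ for all $T$. It is small if $\Sigma_T\le2$, and large if $\Sigma_T\ge n_0/15$. Acyclicity is preserved.*

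*Proof.* Replace each non-seed node $i$ by copies $(i,a)$, $a\in\mathbb Z_{33}$, and join the seed to all copies of its successor. Number the arcs entering $i$ by $k=1,2,\dots$. If arc $k$ comes from a non-seed node $j$, replace it by the arcs $(j,a)\to(i,a+k)$.

Parallel arcs receive different shifts, and no sum of one or two shifts vanishes modulo $33$. The network is therefore plain. By induction on $t$, each copy has the value of its original. ∎

### 4.2 From satisfiability to paths

The next construction stores two halves of an assignment as the starting point and the velocity of a particle. A node of the graph remembers the current position but not the velocity, which is guessed afresh whenever it is needed. Convexity forces all the guesses to agree.

**Lemma 2 (Counting solutions by paths).** *Fix a rational $\theta\in(0,1/2]$. From a branching program of polynomial size in $\nu$ variables, one can construct in time $2^{(1-\theta)\nu+o(\nu)}$ a directed graph $H$ with the following properties.*

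1. *It has layers $0,\dots,\Lambda$, with $\Lambda=\mathrm{poly}(\nu)$. Arcs go from each layer to the next, and in- and out-degrees are at most $2$.*
2. *The first layer is $\mathrm{in}_0,\dots,\mathrm{in}_{N-1}$ and the last is $\mathrm{out}_0,\dots,\mathrm{out}_{N-1}$, where $N=2^{\theta\nu+o(\nu)}$.*
3. *If $M_{ij}$ counts the paths from $\mathrm{in}_i$ to $\mathrm{out}_j$, then $\sum_iM_{ii}$ is the number of accepted assignments.*

*Proof.* Let the program have $\ell$ nodes. Put $g=\lfloor\sqrt{\theta\nu}\rfloor$, $Q=2^g$ and $[Q]=\{0,\dots,Q-1\}$. Reading blocks of $g$ bits as integers, write an assignment as

$$
(a,x,v)\in\{0,1\}^{\nu-2g^2}\times[Q]^g\times[Q]^g .
$$

The first and last layers are indexed by $x\in[Q]^g$, so $N=2^{g^2}$.

A node of an intermediate layer is a state $(a,y,e,s)$. Here $y\in\{0,\dots,(\ell+1)Q-1\}^g$ is a position, $e\in\{0,\dots,\ell gQ^2\}$ is a counter, and $s$ is a node of the program. The arcs are given by the following steps, omitting moves that leave these ranges.

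- **Start.** Join $\mathrm{in}_x$ to $(a,x,0,s_{\rm start})$ for every $a$.
- **Advance.** For each round $c=0,\dots,\ell-1$ there are $g$ steps, indexed by $i=1,\dots,g$. Choose $u\in[Q]$ with $y_i-cu\in[Q]$. If $s$ queries a bit of $a$, $x_i$ or $v_i$, move $s$ once, answering as if $x_i=y_i-cu$ and $v_i=u$. Otherwise leave $s$ unchanged. Then add $u$ to $y_i$ and $u^2$ to $e$.
- **Return.** There is one step for each $i=1,\dots,g$. Choose $u\in[Q]$, subtract $\ell u$ from $y_i$, and subtract $\ell u^2$ from $e$.
- **Finish.** Join $(a,x,0,s_{\rm accept})$ to $\mathrm{out}_x$.

Consider a path from $\mathrm{in}_x$ to $\mathrm{out}_x$. Let $u^c\in[Q]^g$ collect its choices in round $c$, and let $v$ collect its choices during the return. The position comes back to $x$ and the counter to $0$, so

$$
\sum_cu^c=\ell v,\qquad\sum_c\|u^c\|^2=\ell\|v\|^2 .
$$

These identities give $\sum_c\|u^c-v\|^2=0$, so $u^c=v$ for every $c$. Round $c$ thus begins at $y=x+cv$, and every query is answered according to $(a,x,v)$. The program moves at least once per round until it halts, so the path follows its whole computation on this assignment. Conversely, each accepted assignment gives exactly one such path. This proves property 3.

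Each layer has at most

$$
2^{\nu-2g^2}\,((\ell+1)Q)^g\,(\ell gQ^2+1)\,\ell=2^{(1-\theta)\nu+o(\nu)}
$$

nodes, and each state has at most $Q=2^{o(\nu)}$ outgoing arcs. All degrees are at most $2^\nu$ for large $\nu$. To reduce them, route the arcs leaving each node through a tree with at most two children per vertex and one leaf per arc, all leaves at depth $\nu$. Do the same for entering arcs. This preserves the layered structure and the path counts, and costs $O(\nu)$ nodes per arc. ∎

Since out-degrees are at most $2$, at most $N2^\Lambda$ paths lead from the first layer to any given layer. Below we take $\nu$ large and write

$$
B=\Lambda+3\nu,\qquad\text{so that}\qquad\sum_{i,j}M_{ij}\le N2^\Lambda<2^B.\tag{5}
$$

## 5 Complexity of Influence Estimation with DMP

### 5.1 Complexity at finite time

**Theorem 3 (Optimality of DMPest).** *Assume SETH, and fix $\varepsilon>0$ and a rational $\tau\in(0,1]$. No deterministic or randomized algorithm solves the outbreak problem for horizons $T\le n^\tau$ in time $O(n^{1+\tau-\varepsilon})$, even on acyclic networks.*

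The proof is in Appendix A. In the network built there, a signal that crosses $H$ from $\mathrm{in}_i$ to $\mathrm{out}_j$ misses the deadline if $i>j$, and arrives too weak if $i<j$.

Plain networks have $|E|=O(n)$, so DMPest matches the bound. In contrast, by Hoeffding's inequality, a constant number of simulated cascades distinguishes a true influence of at most $67$ from one of at least $n/15$, in time $O(|E|)$.

### 5.2 Complexity at infinite time

**Theorem 4 (Quadratic bound at infinite time).** *Assume NSETH, and fix $\varepsilon>0$. No deterministic algorithm solves the outbreak problem at $T=\infty$ in time $O(n^{2-\varepsilon})$. Nor can a nondeterministic algorithm with this running time accept all instances of one kind and none of the other.*

The proof is in Appendix B. The deadline is replaced by a feedback loop, whose gain differs from $1$ by an exponentially small amount. The sign of this difference decides whether DMP predicts an outbreak. The same appendix proves the next three statements.

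**Corollary 5 (Branching processes).** *Assume NSETH. No deterministic algorithm approximates the extinction probabilities of a branching process with $n$ types to within $1/10$ in time $O(n^{2-\varepsilon})$. This holds even if each type has boundedly many possible children, born independently with probability $1/2$ or $1$.*

**Observation 6 (Sweeps of DMPinf).** *Unconditionally, there are $c>0$ and arbitrarily large plain networks with $\hat\sigma_\infty\ge n/15$, but with $\hat\sigma_t\le67$ for all $t\le2^{cn}$.*

For nondeterministic algorithms, the exponent in Theorem 4 is sharp.

**Proposition 7 (Quadratic certificates).** *On plain networks, all marginals $\hat p_i(\infty)$ can be certified to within $2^{-n}$ in nondeterministic time $n^2\,\mathrm{polylog}(n)$.*

### 5.3 Undirected networks

**Theorem 8 (Convergence from above).** *Let the network be connected, with $0<b_{ij}=b_{ji}\le b<1$ on every edge and $p_i(0)>0$ for some $i$. Let $\bar p_i(t)$ be the marginals obtained from (1) when all messages start at $1$. Then, for every node $i$ and every $t\ge1$,*

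$$
0\le\bar p_i(t)-\hat p_i(\infty)\le C_b\,n^{1/3}/t .
$$

*If all degrees are at most $\Delta$, the average of these errors is at most $Ct^{-\gamma}$, where $C,\gamma>0$ depend only on $b$ and $\Delta$.*

The proof is in Appendix C. On undirected networks, $O(n^{1/3}/\varepsilon)$ sweeps therefore give $\hat\sigma_\infty$ to within $\varepsilon n$. For bounded degrees the number of sweeps is independent of $n$, and the complexity $O(|E|)$ is attained.

## 6 Conclusions

On directed networks, and under the stated hypotheses, even a crude value of the DMP estimate costs more than a crude sampled value of the influence itself. The factor $T$ in DMPest cannot be removed, and the fixed point cannot be found deterministically in truly subquadratic time.

These are worst-case results about the DMP estimate. The true influence in our hard networks is bounded, so the results do not address networks on which DMP is promised to be accurate. Two questions remain open at infinite time: whether randomization permits a subquadratic algorithm, and whether the quadratic certificates of Proposition 7 can be found in quadratic time.

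## Appendix A. Proof of Theorem 3

Apply Lemma 2 with $\theta=\tau/(1+\tau)$, and set

$$
L=BN+\Lambda+B,\qquad K=L+B,\qquad T=K+L .
$$

**The network.** Extend $H$ to an acyclic graph $D$ by adding three pieces:

- a path $u_0\to\dots\to u_{B(N-1)}$, with $u_{Bi}=\mathrm{in}_i$;
- a path $w_0\to\dots\to w_{BN}$, with $w_{Bj}=\mathrm{out}_j$;
- a tree directed away from $w_{BN}$, consisting of a path followed by a complete binary tree, with $R$ leaves, all at depth $B$.

Give the links of the tree gain $4$, and all other links of $D$ gain $2$. Join the seed to $u_0$ by a path of $K$ single arcs.

Choose $R$ to be the least power of two that exceeds both $T^{1/\tau}$ and $B$ plus the number of nodes outside the tree. Since $T=2^{\theta\nu+o(\nu)}$ and $\theta/\tau=1-\theta$, we have $R=2^{(1-\theta)\nu+o(\nu)}\le2^B$, so the tree exists. There are $n_0\le3R$ non-seed nodes, and in- and out-degrees are at most $16$.

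The $k$-th node after the seed on the initial path has value $0$ before time $k$, and $2^{-k}$ from then on. These values sum to less than $1$, and $u_0$ takes the value $2^{-K}$ at time $K$.

A path in $D$ from $u_0$ that crosses $H$ from $\mathrm{in}_i$ to $\mathrm{out}_j$ and ends at depth $h$ in the tree has length

$$
L-B+h+B(i-j).\tag{6}
$$

**Satisfiable case.** Some $M_{ii}$ is positive. By (6), every leaf ends a path of length exactly $L$ from $u_0$. The gains along this path are at least $2$, and their product is $2^{L+B}=2^K$. Applying (4) along it, from time $K$ to time $T$, gives

$$
\frac1{\hat p_{\rm leaf}(T)}\le\sum_{k\ge0}2^{-k}+\frac1{2^K\cdot2^{-K}}=3 .
$$

Hence $\Sigma_T\ge R/3\ge n_0/9$.

**Unsatisfiable case.** Let $z$ be a node of $D$, and let $h$ be its depth in the tree, with $h=0$ outside the tree. Iterating the upper bound in (3) gives

$$
\hat p_z(T)\le\sum_\pi2^{|\pi|+h-K},
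$$

where $\pi$ ranges over the paths of $D$ from $u_0$ to $z$ with $|\pi|\le L$. There are at most $N2^\Lambda$ such paths.

If $h=0$, each term is at most $2^{L-K}=2^{-B}$. If $h\ge1$, then (6) and $|\pi|\le L$ force $i\le j$. All $M_{ii}$ vanish, so $i<j$ and $|\pi|\le L-B$. Each term is again at most $2^{-B}$. The values in $D$ thus sum to at most $3RN2^{-3\nu}\le1$, and $\Sigma_T\le2$.

**Conclusion.** Lemma 1 gives an acyclic plain network with $n=2^{\nu/(1+\tau)+o(\nu)}$ and $T\le n^\tau$. It is large if the program is satisfiable, and small otherwise. We may assume $\varepsilon<\tau$. An algorithm running in time $O(n^{1+\tau-\varepsilon})$ would then decide satisfiability in time $2^{(1-\varepsilon/(1+\tau))\nu+o(\nu)}$, contradicting SETH. ∎

## Appendix B. Proof of Theorem 4 and related statements

An *averaging circuit* is an acyclic multigraph with two sources $\mathbf0$ and $\mathbf1$, of values $0$ and $1$. Every other node is a gate with two incoming arcs, and its value is the mean of its two inputs. The value of the circuit is that of a designated output gate. We use three elementary facts:

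- In a circuit with $S$ nodes, all values are multiples of $2^{-S}$.
- Every multiple of $2^{-S}$ in $[0,1]$ is computed by a chain of $O(S)$ gates that follows its binary digits.
- Exchanging the sources turns the value $\alpha$ into $1-\alpha$.

**Lemma 9 (Amplifying the last bit).** *From an averaging circuit of value $\alpha\ne1/2$, one can build in linear time a plain network that, at $T=\infty$, is large if $\alpha>1/2$ and small if $\alpha<1/2$.*

*Proof.* A gate with both inputs equal copies its input. By inserting binary trees of such gates, we may assume that every node except $\mathbf0$ has out-degree at most $4$. Let $S$ be the resulting number of nodes, so that $|2\alpha-1|\ge2^{1-S}$. Write $z$ for the source $\mathbf1$, $o$ for the output, and $\alpha_v$ for the value of node $v$.

Regard the circuit as a multigraph governed by (2). Node $\mathbf0$ has DMP value $0$, so its arcs can be deleted. Add three pieces:

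- a path of $5S+1$ single arcs from a new seed to $z$;
- a link of gain $2$ from $o$ back to $z$;
- a path $z\to c_1\to\dots\to c_{4S}$ of links of gain $2$.

There are $n_0=10S$ non-seed nodes, and the degree conditions of Lemma 1 hold.

Let $p$ be any fixed point of (2). Then $p_z>0$. For a circuit node $v$ of depth $h$, meaning the length of its longest path from a source, we claim that

$$
\frac{\alpha_vp_z}{1+hp_z}\le p_v\le\alpha_vp_z.\tag{7}
$$

This holds at the sources. At a gate, induction places the sum $A$ in (3) between $\alpha_vp_z/(1+(h-1)p_z)$ and $\alpha_vp_z$. Then (3) and $\alpha_v\le1$ give (7).

Suppose $\alpha<1/2$. By (3) and (7), $p_z\le2\alpha p_z+2^{-5S-1}$, so $p_z\le2^{-4S-2}$. Also $p_{c_k}\le2^kp_z$. Including the initial path,

$$
\Sigma_\infty\le1+(S+2^{4S+1})\,p_z\le2.\tag{8}
$$

Suppose $\alpha>1/2$. By (4) and (7), $1/p_z\le1+(1/p_z+S)/(2\alpha)$. Therefore

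$$
p_z\ge\frac{2\alpha-1}{2\alpha+S}\ge2^{-2S}.
$$

Applying (4) along the last path gives $1/p_{c_k}\le2+2^{2S-k}$. Thus $p_{c_k}\ge1/3$ for $k\ge2S$, and $\Sigma_\infty\ge2S/3=n_0/15$. Lemma 1 completes the proof. ∎

*Proof of Theorem 4.* Apply Lemma 2 with $\theta=1/2$, and turn $H$ into an averaging circuit as follows. One chain of $BN$ halvings supplies the value $2^{-Bi}$ to $\mathrm{in}_i$ for every $i$. Every other node of $H$ receives arcs from $\mathbf0$ to bring its in-degree to $2$. Then $\mathrm{out}_j$ has value

$$
y_j=2^{-\Lambda}\sum_iM_{ij}2^{-Bi}.
$$

Set $h_0=0$ and $h_{j+1}=2^{-B}(h_j+y_j)$, which takes $B$ gates for each $j$. The circuit has $S=2^{\nu/2+o(\nu)}$ nodes, and its output $\alpha=h_N$ satisfies

$$
2^\Lambda\alpha=\sum_{i,j}M_{ij}\,2^{-B(N+i-j)} .
$$

By (5), this sum has no carries in base $2^B$. Its $N$-th digit after the point is $\sum_iM_{ii}$, the number of accepted assignments.

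To certify unsatisfiability, guess a multiple $\beta\in[0,1]$ of $2^{-S}$, and check that the same digit of $2^\Lambda\beta$ is zero. It remains to verify $\alpha=\beta$. The number

$$
\frac{\alpha+(1-\beta)+1+2^{-S-1}}4=\frac12+\frac{\alpha-\beta+2^{-S-1}}4
$$

is the value of an averaging circuit with $O(S)$ nodes. It never equals $1/2$, and it exceeds $1/2$ exactly when $\alpha\ge\beta$. Exchanging $\alpha$ and $\beta$ gives a second circuit.

By Lemma 9, we obtain two outbreak instances with $O(S)$ nodes that are both large exactly when $\alpha=\beta$. If we first exchange the sources of the two circuits, they are both small exactly when $\alpha=\beta$.

We may assume $\varepsilon<1$. Any algorithm of the kinds in the theorem would therefore certify unsatisfiability in nondeterministic time $2^{(1-\varepsilon/2)\nu+o(\nu)}$, contradicting NSETH. ∎

*Proof of Corollary 5.* Use the nodes of the multigraph in Lemma 9 as types. For each arc $j\to i$, an individual of type $i$ has a child of type $j$ with probability $1/2$, independently. The seed type has exactly one child, of its own type. The survival probabilities form a fixed point of (2). By the proof of Lemma 9, type $c_{2S}$ survives with probability at least $1/3$ if $\alpha>1/2$, and at most $2^{-2S-2}$ if $\alpha<1/2$. Accuracy $1/10$ separates these cases, and the proof of Theorem 4 applies. ∎

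*Proof of Observation 6.* Halve $\mathbf1$ a total of $S-3$ times and average the result with $\mathbf1$. This circuit has $S$ nodes and $2\alpha=1+2^{3-S}$, so its network is large at $T=\infty$.

The iterates of (2) increase with $t$. Hence the bounds $\hat p_v(t)\le\alpha_v\hat p_z(t)$ and $\hat p_{c_k}(t)\le2^k\hat p_z(t)$ hold at every time, and

$$
\hat p_z(t+1)\le2\alpha\,\hat p_z(t)+2^{-5S-1}.
$$

For $t\le2^{S-3}$ this gives $\hat p_z(t)\le e\,t\,2^{-5S-1}\le2^{-4S-2}$. As in (8), $\Sigma_t\le2$. Finally, $n=330S+1$. ∎

*Proof of Proposition 7.* Discard the nodes not reachable from the seed, whose values are $0$. Let $F$ be the map (2) on the remaining non-seed nodes. It is monotone and $17$-Lipschitz in the maximum norm. It is also concave on every segment with coordinatewise ordered endpoints, because a product of nonnegative, nonincreasing affine functions is convex. The iterate $\Phi=F^n$ inherits monotonicity and this concavity, and $\Phi(0)\ge2^{-n}$.

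Suppose that $p$ and $q$ have entries in $[0,1]$, and that $F$ moves each by at most $2^{-8n}$. Then $\Phi$ moves each by at most $\delta=17^n2^{-8n}$. Let $\lambda\in[0,1]$ be maximal with $p\ge\lambda q$. If $\lambda<1$, then at some coordinate

$$
\lambda q_i=p_i\ge\Phi(\lambda q)_i-\delta\ge\lambda q_i+(1-\lambda)2^{-n}-2\delta .
$$

Thus $1-\lambda\le2^{n+1}\delta\le2^{-n}$. By symmetry, $\|p-q\|_\infty\le2^{-n}$.

Any vector with residual at most $2^{-8n}$ is therefore within $2^{-n}$ of the fixed point. The fixed point rounded to $8n+5$ bits is such a vector. Checking the residual takes $O(n)$ arithmetic operations on numbers of $O(n)$ bits. ∎

## Appendix C. Proof of Theorem 8

Constants in this appendix may depend on $b$.

**The two limits agree.** Unroll a message into its tree of non-backtracking walks. Open the edges and seed the vertices of this tree independently, with the probabilities of the network. The limit from below is the probability that the open cluster of the root contains a seed. The limit from above is the probability that it contains a seed or is infinite.

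Fix a node $i_0$ with $p_{i_0}(0)>0$. An infinite cluster contains, at each level $k$, a vertex $v$ whose subtree is infinite. Any vertex $n$ levels below $v$ is within distance $n-1$ of a copy of $i_0$. That copy lies strictly below $v$, by at most $2n$ levels. So, on the event of an infinite cluster, the conditional probability of reaching a seed given the first $k$ levels is bounded below uniformly in $k$. By Lévy's zero–one law, an infinite cluster almost surely contains a seed. Hence $\bar p(t)$ decreases to $\hat p(\infty)$.

**Change of variables.** Put $r_i=1-\hat p_i(\infty)$ and $r_{j\to i}=1-\hat p_{j\to i}(\infty)$, and define

$$
\beta_{j\to i}=\frac{b_{ij}r_{j\to i}}{1-b_{ij}+b_{ij}r_{j\to i}}\le b,\qquad w_{ij}=b_{ij}r_{i\to j}r_{j\to i}.
$$

By (1), $w_{ij}=r_i\beta_{j\to i}=r_j\beta_{i\to j}$. Nodes with $p_i(0)=1$ have no error and have $\beta_{i\to j}=0$, so we discard them. All remaining $r$'s are positive.

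Write $\bar p_{j\to i}(t)=\hat p_{j\to i}(\infty)+r_{j\to i}x^t_{j\to i}$. Then $x^t$ decreases from $1$ to $0$, and (1) becomes

$$
x^{t+1}_{i\to j}=1-\prod_{l\in\partial i\setminus j}(1-\beta_{l\to i}x^t_{l\to i}).
$$

**Inequalities at one node.** Fix $i$ and $t$. Let $X\subseteq\partial i$ contain each $j$ independently with probability $a_j=\beta_{j\to i}x^t_{j\to i}$. Put

$$
u=\mathbb P(X\ne\emptyset),\qquad\kappa=\mathbb P(|X|\ge2),\qquad y_j=\mathbb P(X\setminus\{j\}\ne\emptyset)=x^{t+1}_{i\to j},
$$

$$
\omega=\sum_ja_jy_j,\qquad\varphi=\sum_ja_jy_j^2,\qquad\psi=\sum_ja_j^2y_j .
$$

The error $\delta_i(t+1)=\bar p_i(t+1)-\hat p_i(\infty)$ equals $r_iu$, and $\omega-2\kappa=\mathbb E(|X|-2)_+$. For $0<\lambda\le1/2$ we claim that

$$
\text{(a)}\ \ \varphi-\psi\le9(\omega-2\kappa),\qquad\text{(b)}\ \ \omega\le4\lambda^2+\frac{\varphi+\psi}\lambda,\qquad\text{(c)}\ \ u\le\max_ja_j+\varphi^{1/3}.
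$$

For (a), write $\varphi-\psi=\mathbb E\big[\mathbf 1_{|X|\ge2}\sum_{j\in X}(y_j-a_j)\big]$. Outcomes with $|X|\ge3$ contribute at most $3\,\mathbb E(|X|-2)_+$. The outcome $X=\{j,l\}$ contributes at most $2a_ja_l\,y(1-y)$, where $y=\mathbb P(X\setminus\{j,l\}\ne\emptyset)$. Since $y(1-y)\le\mathbb P(|X\setminus\{j,l\}|=1)$, all pairs together contribute at most $6\,\mathbb P(|X|=3)$.

For (b), if $u\le\lambda$, then (3) gives $\sum_ja_j\le2\lambda$, so $\omega\le4\lambda^2$. Otherwise $a_j+y_j\ge u>\lambda$ for every $j$.

For (c), let $a_1$ be the largest $a_j$, so that $y_1$ is the smallest $y_j$. Then $u\le a_1+y_1$ and $\varphi\ge y_1^2\sum_ja_j\ge y_1^3$.

**Summing over nodes.** For each quantity $f$ above, let $[f]_t=\sum_ir_if_i(t)$. Summing over ordered pairs of neighbors, define the symmetric bilinear form

$$
\langle x,z\rangle=\sum_{(i,j)}w_{ij}\,x_{j\to i}\,z_{i\to j},\qquad Z_t=\langle x^t,x^t\rangle .
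$$

Then $[\omega]_t=\langle x^t,x^{t+1}\rangle$.

Couple the sets $X'\subseteq X$ for times $t+1$ and $t$, independently over $j$. We have

$$
\kappa(t)-\kappa(t+1)\ge\mathbb P(|X'|=1,\,|X|\ge2)=\sum_ja_j(t+1)\,[y_j(t)-y_j(t+1)] .
$$

It follows that $2[\kappa]_t-2[\kappa]_{t+1}\ge2\langle x^{t+1},x^{t+1}-x^{t+2}\rangle\ge Z_{t+1}-Z_{t+2}$. Summing over time gives

$$
Z_{t+1}\le2[\kappa]_t\le2n.\tag{9}
$$

Let $D_t=\langle x^t-x^{t+1},x^{t+1}\rangle\le\frac12(Z_t-Z_{t+1})$. By (a) and (9),

$$
[\varphi]_t\le[\psi]_t+9D_t .
$$

Next use $\beta\le b$ and $(x^t)^2\le(x^{t+1})^2+2(x^t-x^{t+1})$, and then exchange $i$ and $j$:

$$
[\psi]_t\le b\sum_{(i,j)}w_{ij}\,(x^{t+1}_{j\to i})^2\,x^{t+1}_{i\to j}+2D_t\le b[\varphi]_t+2D_t .
$$

Since $b<1$, the last two displays imply

$$
[\varphi]_t+[\psi]_t\le C(Z_t-Z_{t+1}).\tag{10}
$$

By (b) and (10), $Z_{t+1}\le[\omega]_t\le4n\lambda^2+C(Z_t-Z_{t+1})/\lambda$. For $k\ge16C$, take $\lambda=8C/k$ and average over $k\le t<2k$. This gives $Z_{2k}\le O(n/k^2)+Z_k/8$. Together with (9), it yields $Z_k=O(n/k^2)$. Each $\varphi_i(t)$ is nonincreasing in $t$, so averaging (10) in the same way gives

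$$
\sum_ig_i(t)^3=O(n/t^3),\qquad\text{where }g_i(t)=(r_i\varphi_i(t))^{1/3}.\tag{11}
$$

**Bounding the errors.** For $t\ge1$ we have $r_ia_j=\beta_{i\to j}r_jx^t_{j\to i}\le b\,\delta_j(t)$. Hence (c) gives

$$
\delta_i(t+1)\le b\max_{j\in\partial i}\delta_j(t)+g_i(t).
$$

Iterating $k$ times, with $1\le k\le t$, we obtain

$$
\delta_i(2t)\le b^k+\frac1{1-b}\max_{l:\ \mathrm{dist}(i,l)<k}g_l(t).
$$

Taking $k=t$ and using (11) proves the first claim, since the errors are nonincreasing in time.

Now let the degrees be at most $\Delta$, with $\Delta\ge2$. Each node $l$ occurs in at most $\Delta^k$ of these maxima. By (11) and Jensen's inequality, their average over $i$ is $O(\Delta^{k/3}/t)$. For $t\ge\Delta$, the choice $k=\lfloor\log_\Delta t\rfloor$ proves the second claim, with $\gamma=\min\{2/3,\ \log(1/b)/\log\Delta\}$. Smaller $t$ are absorbed in the constant. ∎
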